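# An Integral Test and the Minimax Risk for the Selected Hazard Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples of size $n\ge2$ are drawn from $k\ge2$ independent exponential populations, and the population with the largest sample total $Y_J$ is selected. Its hazard rate is to be estimated under the entropy loss. We obtain an integral test for the admissibility, among all estimators, of generalized Bayes estimators with regular independent priors. The test consists of $2^k$ one-dimensional integrals and is sharp up to a logarithmic factor in the integrands. For a common prior it yields a critical number of populations, below which the estimator is admissible and above which it is inadmissible. In particular, $c/Y_J$ is admissible if and only if $c=n-1$, and improved estimators are given in closed form for all other $c$. We also prove that the minimax risk is $\ln\ln\ln k+O(1)$. This value is attained, up to the bounded term, by an estimator based on the two largest totals, whereas every $c/Y_J$ has maximum risk at least $(1-o(1))\ln\ln k$. These results extend, and in part correct, those of Jha, Mahapatra and Kayal.

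## 1. Introduction

When the same data are used to choose a population and to assess it, the quantity to be estimated is random. For example, a manufacturer may test components from several suppliers, buy from the one whose components lasted longest, and then need that supplier's failure rate. An estimator which cannot be improved for a single population need not keep this property after selection. We study when it does, and how much the selection adds to the minimax risk.

Let $\Pi_1,\ldots,\Pi_k$, $k\ge2$, be independent exponential populations with hazard rates $\underline\sigma=(\sigma_1,\ldots,\sigma_k)$. Let $Y_i$ be the total of $n\ge2$ observations from $\Pi_i$. Then the variables $Z_i=\sigma_iY_i$ are independent with density $z^{n-1}e^{-z}/\Gamma(n)$, $z>0$. Write $Y_{(1)}\ge\cdots\ge Y_{(k)}$ for the ordered totals and $J$ for the index of the largest. An estimate $d>0$ of $\sigma_J$ incurs the entropy loss
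$$L(\underline\sigma,d)=\rho(d/\sigma_J),\qquad \rho(v)=v-\ln v-1. \tag{1.1}$$
The risk is denoted by $R$. By sufficiency and convexity, it is enough to consider nonrandomized estimators based on $(Y_1,\ldots,Y_k)$.

Much of the earlier work concerns the selected scale parameter. Sackrowitz and Samuel-Cahn [13, 14] treated the selected exponential mean and developed a Bayes and minimax approach to such problems. Vellaisamy [17, 18] improved on natural estimators by the differential inequality method of Berger [1]. Misra et al. [11] gave further inadmissibility results, and Nematollahi and Motamed-Shariati [12] worked with the entropy loss. For two gamma populations, Masihuddin and Misra [10] found shrinkage estimators of the selected Shannon entropy which dominate some generalized Bayes estimators. For two normal populations, admissibility of the natural estimator of the selected mean goes back to Stein [15]. The selected hazard rate was studied by Jha et al. [6] under quadratic loss, and by Jha et al. [7] under (1.1). The latter paper is the closest to ours. It considers $\delta_c=c/Y_J$ and finds, for $k=2$, the values of $c$ which are admissible within this class. Its main inadmissibility theorem proposes improvements on $\delta_c$ for $0<c\le n$, and it also asserts that $\delta_{n-1}$ is minimax. As explained in Section 5, both of these statements need correction.

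We replace the family $\delta_c$ by an infinite-dimensional class of generalized Bayes estimators and allow all estimators as competitors. Without selection, integral tests for admissibility are due to Karlin [8], Brown [4] and Brown and Hwang [5]. We know of no earlier test of this kind for a selected parameter, nor of an earlier determination of the growth in $k$ of the minimax risk under (1.1).

Section 2 proves the admissibility half of the test. Section 3 determines the minimax risk up to an additive constant. Section 4 proves the inadmissibility half by constructing improved estimators. Section 5 compares the results with those of [7], and Section 6 concludes.

## 2. Some Admissibility Results

Put $X_i=\ln Y_i$ and $t_i=-\ln\sigma_i$. Then $X_i-t_i$ has density $f(z)=\exp(nz-e^z)/\Gamma(n)$, and its distribution function satisfies $F(z)\le\min(1,e^{nz})$. The density of $X=(X_1,\ldots,X_k)$ is $p_t(x)=\prod_if(x_i-t_i)$.

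Call positive functions $\ell_1,\ldots,\ell_k$ on $\mathbb R$ *regular* if there are constants $a\ge b\ge0$, with $b<n-1$, such that
$$e^{-ah}\le \ell_i(s+h)/\ell_i(s)\le e^{bh}\qquad(s\in\mathbb R,\ h\ge0). \tag{2.1}$$
Give $t$ the possibly improper prior density $\Lambda(t)=\prod_i\ell_i(t_i)$, and define
$$m_i(x)=\int f(x-s)\ell_i(s)\,ds,\qquad \tilde m_i(x)=\int e^sf(x-s)\ell_i(s)\,ds,\qquad g_i=m_i/\tilde m_i .$$
The generalized Bayes estimator under (1.1) is the reciprocal of the posterior mean of $1/\sigma_J$, that is,
$$\delta_\ell=g_J(X_J).$$
For every $c>0$, the choice $\ell_i(s)=e^{(n-1-c)s}$ is regular and gives $\delta_c=c/Y_J$. Thus the class contains the maximum likelihood estimator $\delta_n$ and the analogue $\delta_{n-1}$ of the best scale equivariant estimator.

We shall write
$$W=\delta_\ell/\sigma_J,\qquad M(x)=\prod_im_i(x_i),\qquad Q_t=p_t/M .$$
Further, $z_\pm=\max(\pm z,0)$, $\mathbf 1=(1,\ldots,1)$, $e_i$ is the $i$th unit vector, and $|\cdot|$ is the maximum norm. In Sections 2 and 4, $C$ denotes a positive constant which depends only on $n$, $k$ and the prior, and which may change from line to line. The symbol $\asymp$ means that the ratio of the two sides lies between $1/C$ and $C$.

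**Lemma 2.1.** *Let $\ell_1,\ldots,\ell_k$ be regular.*

*I. We have $m_i\asymp\ell_i$, $g_i(x)\asymp e^{-x}$, $|m_i'|\le Cm_i$ and $|g_i'|\le Cg_i$. The risk of $\delta_\ell$ is bounded.*

*II. There is $r\in(0,1)$ such that, for all $t,y\in\mathbb R^k$, the function $Q_t$ is holomorphic near the polydisc $\{y+\zeta:\zeta\in\mathbb C^k,\ |\zeta|\le r\}$, and on this polydisc*
$$|Q_t|+\sum_i|\partial_iQ_t|\le C\,Q_t(y-\mathbf 1). \tag{2.2}$$

**Proof:** By (2.1),
$$e^{-a|z|}\le\ell_i(x-z)/\ell_i(x)\le e^{az_++bz_-}. \tag{2.3}$$
Integrate against $f(z)$ and against $e^{-z}f(z)$. Since $b<n-1$, we get $m_i\asymp\ell_i$ and $\tilde m_i(x)\asymp e^x\ell_i(x)$. Hence $W\asymp1/Z_J$ and $\rho(W)\le C\sum_i(Z_i+1/Z_i)$, so the risk is bounded.

For complex $|\zeta|\le1/2$ we have $\operatorname{Re}e^\zeta\ge e^{-1/2}\cos(1/2)>e^{-1}$, and therefore
$$|f(z+\zeta)|\le e^{3n/2}f(z-1)\qquad(z\in\mathbb R). \tag{2.4}$$
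Thus $m_i(x+\zeta)$ is holomorphic for $|\zeta|<1/2$ and is bounded there by $Cm_i(x)$. Cauchy's estimate gives $|m_i'(x+\zeta)|\le Cm_i(x)$ for $|\zeta|\le1/4$. The same argument applies to $\tilde m_i$, and part I follows.

For a small enough $r$ we now have $|m_i(x+\zeta)|\ge m_i(x)/2\ge m_i(x-1)/C$ whenever $|\zeta|\le2r$. Together with (2.4), this gives $|Q_t|\le CQ_t(y-\mathbf 1)$ on the polydisc of radius $2r$. Cauchy's estimate then gives (2.2). ∎

The next lemma bounds the gain in posterior risk that a change of prior makes possible.

**Lemma 2.2.** *Let $V>0$ be a random variable with $EV=1$ and $E\rho(V)\le C_0$. Let $U\ge0$ be a bounded random variable. Then, for all constants $u_0\ge0$ and $\lambda>0$,*
$$E\big[U^2\{\rho(V)-\rho(\lambda V)\}\big]\le(64+8C_0)\,E\big[(U-u_0)^2\{1+V+\rho(V)\}\big].$$

**Proof:** Denote the last expectation by $\eta^2$. If $u_0\le2\eta$, the left side is at most
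$$E[U^2\rho(V)]\le2\eta^2+2u_0^2C_0\le(2+8C_0)\eta^2 .$$
If $u_0>2\eta$, put $\alpha=EU^2$ and $\beta=E[U^2V]$. By Minkowski's inequality, $\sqrt\alpha$ and $\sqrt\beta$ lie in $[u_0-\eta,u_0+\eta]$. The left side equals $\beta(1-\lambda)+\alpha\ln\lambda$, which is largest at $\lambda=\alpha/\beta$. It is therefore at most
$$\beta-\alpha+\alpha\ln\frac\alpha\beta\le\frac{(\alpha-\beta)^2}{\beta}\le\frac{(4u_0\eta)^2}{(u_0/2)^2}=64\eta^2.\qquad∎$$

Let $K=\{1,\ldots,k\}$ and $\ell_A=\prod_{i\in A}\ell_i$. The test uses the family $\mathcal H$ of the following $2^k$ functions on $[0,\infty)$:
$$s\mapsto\ell_A(s)\quad(\emptyset\ne A\subseteq K),\qquad\text{and}\qquad s\mapsto\ell_K(-s).$$
A function of the first kind describes the prior when the hazard rates in $A$ tend to zero together. The last function describes it when all the rates tend to infinity together.

**Theorem 2.1.** *Let $\ell_1,\ldots,\ell_k$ be regular. If*
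$$\int_0^\infty\frac{ds}{H(s)}=\infty\qquad\text{for every }H\in\mathcal H, \tag{2.5}$$
*then $\delta_\ell$ is admissible for $\sigma_J$ under the loss (1.1).*

**Proof:** We use the method of Blyth [2], with priors of the form $u^2\Lambda$ as in [5]. Suppose that $R(\cdot,\delta)\le R(\cdot,\delta_\ell)$. For a Lipschitz function $u\ge0$ of compact support, put
$$\Delta(u)=\int\{R(t,\delta_\ell)-R(t,\delta)\}\,u(t)^2\Lambda(t)\,dt .$$

*Step 1: a bound for $\Delta(u)$.* Fix $x$ with $J=i$, and write $z=x_i-t_i$. Under the posterior from $\Lambda$, the coordinates of $t$ are independent and $W=e^{t_i}g_i(x_i)$ has mean one. By Lemma 2.1, $1+W+\rho(W)\le Ce^{|z|}$. By (2.3), the posterior mean of $e^{|z|}$ is at most $C$.

Apply Lemma 2.2 conditionally on $(t_l)_{l\ne i}$, with $V=W$, $U=u(t)$, $\lambda=\delta(x)/\delta_\ell(x)$ and $u_0=u(t+ze_i)$. Note that $u_0$ does not depend on $t_i$. Integrating over the remaining variables gives
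$$\Delta(u)\le C\sum_i\iint\{u(t+ze_i)-u(t)\}^2e^{|z|}f(z)\prod_{l\ne i}F(t_i+z-t_l)\,\Lambda(t)\,dt\,dz .$$
The squared difference is at most $z^2\int_0^1\{\partial_iu(t+\vartheta ze_i)\}^2d\vartheta$. Substitute $t'=t+\vartheta ze_i$, and observe that
$$\Lambda(t)\le e^{az_++bz_-}\Lambda(t'),\qquad F(t_i+z-t_l)\le e^{nz_+}e^{-n(t'_l-t'_i)_+}.$$
Since $\int z^2e^{|z|+(a+nk)z_++bz_-}f(z)\,dz<\infty$, we obtain
$$\Delta(u)\le C\sum_i\int(\partial_iu)^2\prod_{l\ne i}e^{-n(t_l-t_i)_+}\,\Lambda(t)\,dt . \tag{2.6}$$

*Step 2: the choice of $u$.* Let $T_{k+1}=1$, and let $T_k,\ldots,T_1$ be numbers, chosen below, with $T_j>T_{j+1}+1$. For nonempty $A\subseteq K$, take Lipschitz functions $\varphi_A:\mathbb R\to[0,1]$ as follows.

- The function $\varphi_K$ equals $1$ on $[-1,1]$ and vanishes outside $[-T_k,T_k]$.
- If $A$ has $j<k$ elements, $\varphi_A$ equals $1$ on $(-\infty,T_{j+1}+1]$ and vanishes on $[T_j,\infty)$.

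Set
$$u(t)=\prod_{A\neq\emptyset}\varphi_A\Big(\min_{l\in A}t_l\Big).$$
Then $u=1$ on $[-1,1]^k$ and $u=0$ outside $[-T_k,T_1]^k$. Almost everywhere, $\partial_iu$ is a sum over the sets $A\ni i$ for which $t_i=\min_{l\in A}t_l$. The term for $A$ is $\varphi_A'(t_i)$ times the other factors of $u$.

Suppose that this term is nonzero and that $A$ has $j<k$ elements. Then $t_i>T_{j+1}$. For $l\notin A$, the factor $\varphi_{A\cup\{l\}}$ forces $t_l\le T_{j+1}$, and the factor $\varphi_K$ forces $t_l\ge-T_{j+1}$. For $l\in A\setminus\{i\}$ we have $t_l\ge t_i$, and (2.1) gives
$$\int_{t_i}^\infty e^{-n(t_l-t_i)}\ell_l(t_l)\,dt_l\le\ell_l(t_i).$$
The last bound also applies when $A=K$. Hence (2.6) yields
$$\Delta(u)\le C\sum_{j=1}^k\ \sum_{\#A=j}\Big(\prod_{l\notin A}\int_{-T_{j+1}}^{T_{j+1}}\ell_l\Big)\int(\varphi_A')^2\ell_A . \tag{2.7}$$

On each interval $I$ on which $\varphi_A$ passes between $1$ and $0$, take $\varphi_A'$ proportional to $1/\ell_A$. Then $\int_I(\varphi_A')^2\ell_A=(\int_I1/\ell_A)^{-1}$. By (2.5), this tends to zero as $T_j\to\infty$ with $T_{j+1}$ fixed. Choosing $T_k,T_{k-1},\ldots,T_1$ in this order, we can make the right side of (2.7) arbitrarily small.

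*Step 3: conclusion.* It follows that $R(t,\delta)=R(t,\delta_\ell)$ for almost all $t\in[-1,1]^k$. By convexity, the same argument applies to $(\delta+\delta_\ell)/2$. If $\delta\ne\delta_\ell$ on a set of positive measure, strict convexity of $\rho$ makes the risk of this average smaller than that of $\delta_\ell$ at every $t$, a contradiction. So $\delta=\delta_\ell$ almost everywhere. ∎

**Remark 2.1.** Condition (2.5) holds whenever the $\ell_i$ are bounded. Taking $\ell_i\equiv1$ shows that $(n-1)/Y_J$ is admissible for every $k$.

## 3. A Minimaxity Result

Let $\mathcal R_{n,k}=\inf_\delta\sup_{\underline\sigma}R(\underline\sigma,\delta)$. In this section, $C$ and the constants in $\asymp$ depend on $n$ only. The survival function of $Z_1$ is $\bar G(z)=e^{-z}\sum_{j<n}z^j/j!$.

The spacing $Y_{(1)}-Y_{(2)}$ occurs in the unbiased estimation of a selected exponential mean [13]. Its reciprocal has infinite expectation, so we modify it and define
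$$\delta^*=\frac1{c_kS},\qquad S=Y_{(1)}-Y_{(2)}+\frac{Y_{(1)}}{\ln k},\qquad c_k=1+\ln(1+\ln k).$$

**Lemma 3.1.** *For all $k\ge2$ and all $\underline\sigma$, we have $R(\underline\sigma,\delta^*)\le\ln c_k+\ln(3n+2)$.*

**Proof:** Condition on $J=i$ and on $(Y_l)_{l\ne i}$, and put $s=\sigma_iY_{(2)}$. Then $Z_i$ is a gamma variable conditioned to exceed $s$, and $\sigma_JS=Z_i-s+Z_i/\ln k$. The conditional density of $Z_i$ at $z>s$ is at most
$$-\bar G'(z)/\bar G(z)\le z/(z+n-1)\le\min(1,z).$$
Splitting the range of integration at $s+1$, we see that the conditional mean of $1/(\sigma_JS)$ is at most
$$1+\int_s^{s+1}\frac{\min(1,z)\,dz}{z-s+z/\ln k}\le1+\int_0^1\frac{dv}{v+1/\ln k}=c_k .$$
Thus $E[\delta^*/\sigma_J]\le1$.

Next, $\int_s^\infty\bar G$ is the sum of the gamma survival functions of shapes $1,\ldots,n$ at $s$, which is at most $n\bar G(s)$. So the conditional mean of $Z_i-s$ is at most $n$. Also,
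$$E\max_iZ_i\le2\ln\big(kEe^{Z_1/2}\big)=2\ln k+2n\ln2 .$$
Hence $E[\sigma_JS]\le3n+2$. Since $R(\underline\sigma,\delta^*)\le\ln c_k+E\ln(\sigma_JS)$, Jensen's inequality completes the proof. ∎

For the lower bound we use independent priors, as in [14]. The prior is chosen so that the selected population may plausibly have come from any of about $\ln\ln k$ different scales.

**Lemma 3.2.** *For all sufficiently large $k$, we have $\mathcal R_{n,k}\ge\ln\ln\ln k-C$.*

**Proof:** For $\bar\sigma>1$, put $\lambda=\ln\bar\sigma$ and
$$h(\sigma)=\frac{\lambda}{\{\ln(e\bar\sigma/\sigma)\}^2},\qquad \pi(\sigma)=\frac{\Gamma(n)}k\,\sigma^{-n}e^\sigma h(\sigma),\qquad1\le\sigma\le\bar\sigma .$$
Direct calculation gives
$$0\le\frac{d\ln h}{d\ln\sigma}\le2,\qquad \int_1^s\frac{h(\sigma)}\sigma\,d\sigma=\sqrt{\lambda h(s)}-\frac\lambda{\lambda+1}. \tag{3.1}$$
The total mass of $\pi$ is continuous in $\bar\sigma$. It tends to $0$ as $\bar\sigma\downarrow1$ and to $\infty$ as $\bar\sigma\to\infty$. Choose $\bar\sigma$ so that the mass is one. By (3.1), $k\le\Gamma(n)e^{\bar\sigma}\ln\bar\sigma$. For large $k$ we therefore have $\bar\sigma\ge\frac12\ln k$ and $\lambda\ge2$.

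Let $\sigma_1,\ldots,\sigma_k$ be independent with density $\pi$. The Bayes risk is then $E\,r^*(Y_J)$, where
$$r^*(y)=\ln E[\sigma_1^{-1}\mid Y_1=y]+E[\ln\sigma_1\mid Y_1=y]\ge0 .$$
Put $\nu(y)=kP(Y_1>y)$, computed under the marginal distribution. We claim that
$$r^*(y)\ge\ln\lambda-|\ln\nu(y)|-C\qquad\text{for all }y>0. \tag{3.2}$$

Write $y=1+v$. The posterior density of $\sigma_1$ is proportional to $e^{-\sigma v}h(\sigma)$. Since $\bar G(z)\asymp z^{n-1}e^{-z}$ for $z\ge1$,
$$\nu(1+v)\asymp\int_1^{\bar\sigma}e^{-\sigma v}\,\frac{h(\sigma)}\sigma\,d\sigma\qquad(0\le v\le1). \tag{3.3}$$

First let $1/\bar\sigma\le v\le1/2$, and put $h_*=h(1/v)$. By (3.1), $h(\sigma)\le h_*(1+\sigma^2v^2)$ everywhere, and $h(\sigma)\ge h_*/4$ when $1/2\le\sigma v\le1$. Hence
$$v\int_1^{\bar\sigma}e^{-\sigma v}h(\sigma)\,d\sigma\asymp h_* .$$
It follows that the posterior density of $v\sigma_1$ is at most $C$ on $(0,1)$. Using also (3.3), we get
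$$E[\ln(v\sigma_1)\mid y]\ge-C,\qquad E[(v\sigma_1)^{-1}\mid y]\asymp\nu(y)/h_* .$$
Restricting the integral in (3.3) to $\sigma\le1/v$ and using (3.1) gives
$$\sqrt{\lambda h_*}\le1+C\nu(y). \tag{3.4}$$
Consequently,
$$r^*(y)\ge\ln\frac{\nu(y)}{h_*}-C\ge\ln\lambda+\ln\frac{\nu(y)}{(1+\nu(y))^2}-C,$$
which implies (3.2).

If $v<1/\bar\sigma$, then (3.4) at the point $1+1/\bar\sigma$ gives $\nu(y)\ge(\lambda-1)/C$. If $v>1/2$, then (3.3) and the bound $h(\sigma)\le\sigma^2h(1)\le\sigma^2/\lambda$ give $\nu(y)\le\nu(3/2)\le C/\lambda$. In both cases $|\ln\nu(y)|\ge\ln\lambda-C$, so (3.2) follows from $r^*\ge0$.

Finally, $\nu(Y_J)$ is $k$ times the minimum of $k$ independent uniform variables. Its density and its mean are both at most one, so $E|\ln\nu(Y_J)|\le2$. By (3.2), the Bayes risk is at least $\ln\lambda-C\ge\ln\ln\ln k-C$. ∎

**Theorem 3.1.** *There is a constant $C$, depending only on $n$, such that for all $k\ge3$,*
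$$\ln\ln\ln k-C\le\mathcal R_{n,k}\le\sup_{\underline\sigma}R(\underline\sigma,\delta^*)\le\ln\ln\ln k+C,$$
*while*
$$\inf_{c>0}\ \sup_{\underline\sigma}R(\underline\sigma,\delta_c)\ge\ln\ln k-\ln\ln\ln k-C .$$

**Proof:** The first assertion follows from Lemmas 3.1 and 3.2, after enlarging $C$ to cover finitely many $k$.

For the second, first let all the rates be equal, so that $Z_J=\max_iZ_i$. This is stochastically larger than the maximum of $k$ independent standard exponential variables $E_1,\ldots,E_k$, which is distributed as $\sum_jE_j/j$. By concavity of the logarithm,
$$E\ln Z_J\ge\ln\sum_{j\le k}j^{-1}+E\ln E_1\ge\ln\ln k-1 .$$
So the risk of $\delta_c$ at this point is at least $\ln\ln k-\ln c-2$. This settles the case $c\le n\ln\ln k$.

For larger $c$, let $\sigma_1\to0$ with the other rates fixed. By Fatou's lemma and Jensen's inequality, the maximum risk is at least
$$E\rho(c/Z_1)\ge\rho\big(c/(n-1)\big)\ge c/n-C\ge\ln\ln k-C.\qquad∎$$

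## 4. Improved Estimators

We return to the notation of Section 2 and consider estimators $\delta_\ell(1+\phi)$ with $|\phi|\le1/2$. Since $v-\ln(1+v)\le v^2$ for $|v|\le1/2$,
$$R(t,\delta_\ell(1+\phi))-R(t,\delta_\ell)\le E_t[(W-1)\phi]+E_t\phi^2 . \tag{4.1}$$
The linear term is handled by integration by parts, as in [1, 17, 18]. Let $D_i=\{x:x_i>x_l\text{ for all }l\ne i\}$.

**Lemma 4.1.** *Let $v$ be a $C^1$ function of compact support which vanishes outside $D_i$, and put*
$$\mathcal T_iv=\Big(\partial_i+n+\frac{g_i'(x_i)}{g_i(x_i)}\Big)\frac vM .$$
*Then $E_t[(W-1)\mathcal T_iv(X)]=\int v\,\partial_iQ_t\,dx$ for all $t$.*

**Proof:** Write $f_i=f(x_i-t_i)$. We have $\partial_i(e^{t_i-nx_i}f_i)=-e^{(1-n)x_i}f_i$. Integrating this against $\ell_i(t_i)$ gives $\partial_i(e^{-nx_i}\tilde m_i)=-e^{(1-n)x_i}m_i$. Therefore
$$\partial_i\big[e^{-nx_i}(e^{t_i}-1/g_i)f_i\big]=-e^{-nx_i}\tilde m_i\,\partial_i(f_i/m_i).$$
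Moreover, almost everywhere,
$$(W-1)f_i\,\mathcal T_iv=e^{-nx_i}(e^{t_i}-1/g_i)f_i\ \partial_i\big(e^{nx_i}g_iv/M\big).$$
Integration by parts in $x_i$ turns the right side into $(m_iv/M)\,\partial_i(f_i/m_i)$. Multiplying by $\prod_{l\ne i}f_l$ and integrating over the other coordinates proves the lemma. ∎

We shall need the derivatives of $Q_t$ at points where several populations tie for the first place, although $v$ must vanish at such points. The next lemma recovers these derivatives from one side, with an exponentially small error and at a polynomial cost.

**Lemma 4.2.** *Let $N\ge1$ be an integer and let $y\in\mathbb R^k$ satisfy $y_i=\max_ly_l$. There is a function $\phi_{i,N,y}(x)$, continuous in $(x,y)$, such that*
$$|\phi_{i,N,y}(x)|\le\frac{CN^{6k+2}}{M(y)}\,1\{|x-y|\le r\} \tag{4.2}$$
*and, for all $t$,*
$$\big|E_t[(W-1)\phi_{i,N,y}(X)]-\partial_iQ_t(y)\big|\le C\,2^{-N}Q_t(y-\mathbf 1). \tag{4.3}$$

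**Proof:** Let $P_j$ be the orthonormal polynomials for the weight $\xi^2(1-\xi)^2$ on $[0,1]$. These are normalized Jacobi polynomials with parameters $(2,2)$, and $\max_{[0,1]}|P_j|\le C(j+1)^{5/2}$ (Szegő [16], formula (4.3.3) and Theorem 7.32.1). Put
$$q_N(\xi)=\xi^2(1-\xi)^2\sum_{j=0}^NP_j(0)P_j(\xi)\quad\text{on }[0,1],$$
and $q_N=0$ elsewhere. Then $q_N$ is $C^1$, $|q_N|\le CN^6$, and $\int q_NP=P(0)$ for every polynomial $P$ of degree at most $N$. Markov's inequality states that $\max|P'|\le2d^2\max|P|$ on $[0,1]$ for a polynomial of degree $d$. It gives $|q_N'|\le CN^8$.

Introduce linear coordinates $\xi$ by $z_i=(r/e)\xi_i$ and $z_l=(r/e)(\xi_i-\xi_l)$ for $l\ne i$. Set $\kappa(z)=(e/r)^k\prod_lq_N(\xi_l)$. This function vanishes outside $D_i\cap\{|z|\le r/e\}$, and $|\kappa|+|\partial_i\kappa|\le CN^{6k+2}$. Also, $\int\kappa P=P(0)$ for every polynomial $P$ on $\mathbb R^k$ of total degree at most $N$.

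Since $y+D_i\subseteq D_i$, we may define $\phi_{i,N,y}=\mathcal T_i[\kappa(\cdot-y)]$. Lemma 2.1 gives (4.2). By Lemma 4.1, the expectation in (4.3) equals $\int\kappa(z)\,\partial_iQ_t(y+z)\,dz$.

For $|z|\le r/e$, inequality (2.2) bounds the function $\zeta\mapsto\partial_iQ_t(y+\zeta z)$ by $CQ_t(y-\mathbf 1)$ on the complex disc $|\zeta|\le e$. So $\partial_iQ_t(y+z)$ differs from its Taylor polynomial of degree $N$ in $z$ by at most $Ce^{-N}Q_t(y-\mathbf 1)$. Since $N^{6k+2}e^{-N}\le C2^{-N}$, (4.3) follows. ∎

We now add up these perturbations along paths which move only the largest coordinates. The construction is analogous to proving transience by a flow of finite energy (Lyons [9]), in keeping with the link between transience and inadmissibility found by Brown [4].

**Theorem 4.1.** *Let $\ell_1,\ldots,\ell_k$ be regular, and suppose that*
$$\int_0^\infty\frac{\{\ln(e+H(s))\}^{12k+4}}{H(s)}\,ds<\infty\qquad\text{for some }H\in\mathcal H. \tag{4.4}$$
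*Then $\delta_\ell$ is inadmissible. More precisely, there is a bounded function $\Phi$ such that, for every sufficiently small $\alpha>0$, the estimator $\delta_\ell\{1+\alpha\Phi(X)\}$ has strictly smaller risk than $\delta_\ell$ at every $\underline\sigma$.*

**Proof:** Write $H(s)=\ell_A(\varepsilon s)$, where $\varepsilon=\pm1$, and $A=K$ if $\varepsilon=-1$. Since $\ln H$ is Lipschitz and $1/H$ is integrable, $H(s)\to\infty$.

*Step 1: paths and weights.* For $(s,\tau)\in\mathbb R^2$, define $y=y(s,\tau)$ by
$$y_i=\varepsilon s\quad(i\in A),\qquad y_i=\min(s,\tau)\quad(i\notin A).$$
For $s\ne\tau$, the derivative $\dot y_i=\partial y_i/\partial s$ belongs to $\{0,\pm1\}$, and it is nonzero only if $y_i=\max_ly_l$. By (2.1) and Lemma 2.1,
$$\frac1{M(y)}\le\frac{Ce^{ka(s_-+|\tau|)}}{H(s_+)} . \tag{4.5}$$

Let $B=ka+2$. For $s\ge0$ let $w(s)$ be the integrand in (4.4), and for $s<0$ let $w(s)=w(0)e^{Bs}$. Put
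$$\psi(s)=\int_{-\infty}^sw,\qquad\omega(s,\tau)=w(s)e^{-B|\tau|},\qquad G_t=\iint Q_t(y)\,\omega\,ds\,d\tau .$$
The function $\psi$ is bounded, and it equals $w/B$ on $(-\infty,0]$. By (4.5), $\omega/M(y)$ is bounded and integrable. Since $p_t$ is positive and bounded, $0<G_t<\infty$. Further, $\ln\omega$ is Lipschitz and $y(s,\tau)-\mathbf 1=y(s-\varepsilon,\tau-1)$. A translation of the variables therefore gives
$$\iint Q_t(y-\mathbf 1)\,\omega\,ds\,d\tau\le CG_t\qquad\text{for all }t. \tag{4.6}$$

*Step 2: the function $\Phi$.* Let $N_0\ge1$ be an integer, to be fixed below, and let $N(s)=N_0+\lceil2\ln(e+H(s_+))\rceil$. Define
$$\Phi(x)=\iint\psi(s)e^{-B|\tau|}\sum_{i:\,\dot y_i\ne0}\dot y_i\,\phi_{i,N(s),y}(x)\,ds\,d\tau .$$
Below, constants written $C_1$ may depend on $N_0$, while those written $C$ do not. We claim that
$$\psi(s)2^{-N(s)}\le C2^{-N_0}w(s),\qquad\frac{\psi(s)^2N(s)^{12k+4}e^{kas_-}}{H(s_+)}\le C_1w(s). \tag{4.7}$$
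For $s\ge0$, both inequalities follow from the boundedness of $\psi$, the definition of $w$ and the fact that $2\ln2>1$. For $s<0$, they hold because $N(s)$ is constant, $\psi=w/B$ and $B>ka$.

*Step 3: the quadratic term.* By (4.2), (4.5) and (4.7), the sum of the absolute values of the terms in the integrand of $\Phi(x)$ is at most
$$C_1e^{-|\tau|}\{\omega/M(y)\}^{1/2}\,1\{|x-y|\le r\}. \tag{4.8}$$
For fixed $x$, the indicator confines $s$ to an interval of length $2r$. Hence the integral of (4.8) is bounded in $x$, and so is $\Phi$. By the Cauchy–Schwarz inequality,
$$\Phi(x)^2\le C_1\iint1\{|x-y|\le r\}\frac{\omega}{M(y)}\,ds\,d\tau .$$
Lemma 2.1 gives $P_t(|X-y|\le r)\le CM(y)Q_t(y-\mathbf 1)$. Using (4.6), we get
$$E_t\Phi^2\le C_1G_t . \tag{4.9}$$

*Step 4: the linear term.* Since $E_tW<\infty$, the bound (4.8) justifies Fubini's theorem. By (4.3), (4.7) and (4.6),
$$E_t[(W-1)\Phi]\le\int e^{-B|\tau|}\int\psi(s)\,\frac{\partial}{\partial s}Q_t(y(s,\tau))\,ds\,d\tau+C2^{-N_0}G_t .$$
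For fixed $\tau$, (4.5) shows that $\psi(s)Q_t(y)\to0$ as $s\to\pm\infty$. Integrating by parts in $s$, we find that the double integral equals $-G_t$.

Fix $N_0$ so that $C2^{-N_0}\le1/2$. If $\alpha\sup|\Phi|\le1/2$, then (4.1) and (4.9) give
$$R(t,\delta_\ell(1+\alpha\Phi))-R(t,\delta_\ell)\le\big(-\alpha/2+C_1\alpha^2\big)G_t .$$
For $\alpha<1/(2C_1)$, this is negative at every $t$. ∎

Theorems 2.1 and 4.1 together form the integral test. For a common prior, the test decides admissibility for all $k$ with at most one exception.

**Corollary 4.1.** *Let $\ell_1=\cdots=\ell_k=\ell$ be regular. With $\inf\emptyset=\infty$, put*
$$k^*=\inf\Big\{p>0:\int_0^\infty\ell(s)^{-p}ds<\infty\ \text{ or }\int_0^\infty\ell(-s)^{-p}ds<\infty\Big\}.$$
*Then $\delta_\ell$ is admissible for $k<k^*$ and inadmissible for $k>k^*$.*

**Proof:** If $k<k^*$, then (2.5) holds. If $k>k^*$, then $\ell(\varepsilon s)^{-p}$ is integrable on $[0,\infty)$ for some $p<k$ and some sign $\varepsilon$. Hence $\ell(\varepsilon s)\to\infty$. For $H(s)=\ell(\varepsilon s)^k$, the integrand in (4.4) is then at most $C\ell(\varepsilon s)^{-p}$. ∎

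For priors with power tails, the test is exact.

**Corollary 4.2.** *Let the $\ell_i$ be regular, with $\ell_i(s)\asymp s^{\beta_i}$ and $\ell_i(-s)\asymp s^{\gamma_i}$ for $s\ge1$. Then $\delta_\ell$ is admissible if and only if*
$$\sum_{i=1}^k(\beta_i)_+\le1\qquad\text{and}\qquad\sum_{i=1}^k\gamma_i\le1 .$$

**Proof:** Each $H\in\mathcal H$ satisfies $H(s)\asymp s^p$ for $s\ge1$, where $p=\sum_{i\in A}\beta_i$ or $p=\sum_i\gamma_i$. If all these exponents are at most one, (2.5) holds. Otherwise (4.4) holds. ∎

**Remark 4.1.** Fix an integer $k_0\ge2$ and take $\ell(s)=(1+s^2)^{1/(2k_0)}$ for every population. Then $\delta_\ell$ is one and the same function of $Y_J$ for all $k$. By Corollary 4.2, it is admissible exactly when $k\le k_0$. So admissibility can be lost after any prescribed number of populations.

For the natural estimators, the improvements can be written in closed form. Given $c>n-1$, define
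$$U=\frac{Y_{(1)}}{\sum_iY_i},\qquad\xi=1-\frac{Y_{(2)}}{Y_{(1)}},\qquad\eta=\Big(1-\frac{nkU}{c+1}\Big)_+,$$
$$\phi_c=\xi\eta^2\big[\{2+(n-3)\xi\}\eta-3\xi(1-\eta)(1-U)\big].$$

**Theorem 4.2.** *For all $n,k\ge2$, the estimator $\delta_c=c/Y_J$ is admissible if and only if $c=n-1$. For other $c$, the following estimator has strictly smaller risk at every $\underline\sigma$:*
$$\frac{n-1}{Y_J}\quad\text{if }0<c<n-1,\qquad\qquad\frac c{Y_J}\Big(1-\frac{\phi_c}{2n+2}\Big)\quad\text{if }c>n-1 .$$

**Proof:** The case $c=n-1$ is Remark 2.1.

Let $c<n-1$. The probability $P(J=i\mid Z_i)$ increases with $Z_i$, so $E[Z_i^{-1};J=i]\le P(J=i)/(n-1)$. Hence $E[1/Z_J]\le1/(n-1)$. The derivative of the risk with respect to $c$ is $E[1/Z_J]-1/c$, which is therefore negative on $(0,n-1)$.

Let $c>n-1$, and put $V=\xi^2\eta^3$. On $\{J=i\}$, differentiation with respect to $x_i=\ln Y_i$ gives $\phi_c=\partial_iV+(n-1)V$. The function $V1\{J=i\}$ is $C^1$ in $x_i$, and it is bounded together with its derivative. Integrate by parts, using $f'=(n-e^z)f$ and $(e^{-z}f)'=\{(n-1)e^{-z}-1\}f$, and sum over $i$. This gives $E\phi_c=E[V(Z_J-1)]$ and $E[\phi_c/Z_J]=EV$. Since $W=c/Z_J$,
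$$E[(W-1)\phi_c]=E[V(c+1-Z_J)]. \tag{4.10}$$

As in the technique of Brewster and Zidek [3], we condition on the ordered proportions $u_j=Y_{(j)}/\sum_iY_i$, which determine $V$. For a permutation $\pi$, put $s_\pi=\sum_j\sigma_{\pi(j)}u_j$. The conditional probability that population $\pi(j)$ has rank $j$ for every $j$ is proportional to $s_\pi^{-nk}$. Given this ranking as well, $\sum_iY_i$ is gamma with shape $nk$ and rate $s_\pi$. Hence $E[Z_J\mid u]=u_1\mu_1$, where
$$\mu_j=nk\sum_\pi\sigma_{\pi(j)}s_\pi^{-nk-1}\Big/\sum_\pi s_\pi^{-nk}.$$
If $\pi'$ is obtained from $\pi$ by exchanging the ranks $1$ and $j$, then $s_\pi-s_{\pi'}=(\sigma_{\pi(1)}-\sigma_{\pi(j)})(u_1-u_j)$. Thus
$$(\sigma_{\pi(1)}-\sigma_{\pi(j)})\big(s_\pi^{-nk-1}-s_{\pi'}^{-nk-1}\big)\le0 .$$
Summing over these pairs gives $\mu_1\le\mu_j$. Since $\sum_ju_j\mu_j=nk$ and $\sum_ju_j=1$, we get $\mu_1\le nk$, that is, $E[Z_J\mid u]\le nkU$. So (4.10) is at least $(c+1)E[\xi^2\eta^4]$.

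Finally, $|\phi_c|\le(n+1)\xi\eta^2$. By (4.1), the risk difference is at most
$$\Big(\frac14-\frac{c+1}{2n+2}\Big)E[\xi^2\eta^4].$$
Because $c+1>n$, the first factor is negative, and $\eta>0$ whenever $U$ is close enough to $1/k$. So the expectation is positive at every $\underline\sigma$. ∎

## 5. Risk Comparisons

The following points relate the results above to those of Jha et al. [7].

(i) For $k=2$, Theorem 2.1 of [7] gives an interval $[n-1,c^*]$ of constants which are admissible within the class $\{\delta_c\}$. By our Theorem 4.2, only its left endpoint is admissible among all estimators.

(ii) Theorem 4.1 of [7] does not hold as stated. With the choice made in Remark 4.1 of that paper, it proposes the estimator $\delta_c+\alpha(nk-1)/(k\tilde Y)$, where $\alpha>0$ and $\tilde Y$ is the geometric mean of the $Y_i$. Write $Y_i=Z_i/\sigma_i$, and let $\sigma_1\to0$ with the other rates equal to one. Almost surely, $J=1$ eventually, and
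$$\frac1{\sigma_J\tilde Y}=\sigma_1^{1/k-1}\Big(\prod_iZ_i\Big)^{-1/k}\to\infty .$$
By Fatou's lemma, the risk of the proposed estimator tends to infinity, whereas the risk of $\delta_c$ is bounded.

(iii) The conclusion drawn in [7], that $\delta_c$ is inadmissible for $0<c\le n$, is nevertheless true except at $c=n-1$, where it is false. Our Theorem 4.2 supplies valid improvements, including one on the maximum likelihood estimator, and it also covers all $c>n$.

(iv) Theorem 3.1 of [7] asserts the minimaxity of $\delta_{n-1}$ without a restriction on $k$, although its proof uses a calculation for two populations. By our Theorem 3.1, no $\delta_c$ is minimax once $k$ is large. The ratio of its maximum risk to $\mathcal R_{n,k}$ tends to infinity, uniformly in $c$, while the same ratio for $\delta^*$ tends to one.

## 6. Conclusion

For regular independent priors, the admissibility of a generalized Bayes estimator of the selected hazard rate is governed by the growth of the prior along $2^k$ rays. The resulting test settles all the natural estimators and all regular priors with power tails in $\ln\sigma_i$. It also shows that admissibility can depend on the number of populations. The minimax risk is $\ln\ln\ln k+O(1)$, which is of smaller order than the maximum risk of any natural estimator. We have not decided the borderline priors for which neither (2.5) nor (4.4) holds, and we have not determined the bounded term in the minimax risk.

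## References

[1] Berger, J. O. (1980): Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.*, **8**, 545–571.

[2] Blyth, C. R. (1951): On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, **22**, 22–42.

[3] Brewster, J. F. and Zidek, J. V. (1974): Improving on equivariant estimators. *Ann. Statist.*, **2**, 21–38.

[4] Brown, L. D. (1971): Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

[5] Brown, L. D. and Hwang, J. T. (1982): A unified admissibility proof. *Statistical Decision Theory and Related Topics III*, Vol. 1, Academic Press, 205–230.

[6] Jha, B. K., Mahapatra, A. K. and Kayal, S. (2020): Estimation of hazard rate of a selected exponential population. *J. Stat. Theory Pract.*, **14**, article 47.

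[7] Jha, B. K., Mahapatra, A. K. and Kayal, S. (2021): Inadmissibility results for the selected hazard rates. arXiv:2107.03848.

[8] Karlin, S. (1958): Admissibility for estimation with quadratic loss. *Ann. Math. Statist.*, **29**, 406–436.

[9] Lyons, T. (1983): A simple criterion for transience of a reversible Markov chain. *Ann. Probab.*, **11**, 393–402.

[10] Masihuddin and Misra, N. (2022): Shrinkage estimators dominating some naive estimators of the selected entropy. arXiv:2209.10330.

[11] Misra, N., van der Meulen, E. C. and Vanden Branden, K. (2006): On some inadmissibility results for the scale parameters of selected gamma populations. *J. Statist. Plann. Inference*, **136**, 2340–2351.

[12] Nematollahi, N. and Motamed-Shariati, F. (2009): Estimation of the scale parameter of the selected gamma population under the entropy loss function. *Comm. Statist. Theory Methods*, **38**, 208–221.

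[13] Sackrowitz, H. and Samuel-Cahn, E. (1984): Estimation of the mean of a selected negative exponential population. *J. Roy. Statist. Soc. B*, **46**, 242–249.

[14] Sackrowitz, H. and Samuel-Cahn, E. (1986): Evaluating the chosen population: a Bayes and minimax approach. *Adaptive Statistical Procedures and Related Topics*, IMS Lecture Notes–Monograph Series, **8**, 386–399.

[15] Stein, C. (1964): Contribution to the discussion of Bayesian and non-Bayesian decision theory. Handout, Institute of Mathematical Statistics meeting.

[16] Szegő, G. (1975): *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

[17] Vellaisamy, P. (1992): Inadmissibility results for the selected scale parameters. *Ann. Statist.*, **20**, 2183–2191.

[18] Vellaisamy, P. (1996): A note on the estimation of the selected scale parameters. *J. Statist. Plann. Inference*, **55**, 39–46.
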